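# Get rich at any leap: upstream initializations let deep networks learn every multi-index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinking the first layer at initialization makes it learn faster than the rest of a network. Kunin et al. found experimentally that such *upstream* initializations reduce the sample complexity of deep networks, but their theory covers neither deep nonlinear networks nor generalization. We prove that a deep fully connected network with an upstream initialization learns every Gaussian multi-index model. A target of leap $k$ is learned to any fixed accuracy from $d^{\max(k-1,1)}\,\mathrm{polylog}(d)$ samples in dimension $d$, with width and running time $d^{O(k)}$. This is the sample exponent conjectured by Abbe, Boix-Adserà and Misiakiewicz. Training is noisy full-batch gradient descent on the unregularized squared loss, with one learning rate and no layer-wise stages. The target need not be generic. The proof shows that the slow random layers remove the bad local minima from the landscape of a normalized first layer: every approximate second-order stationary point of the training loss generalizes.

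## 1 Introduction

Neural networks outperform kernel methods when they discover structure that was absent at initialization. The standard test of this ability is the *multi-index model*, in which the label depends on a high-dimensional input through a few unknown directions. Two lines of work suggest when a network should find these directions. One concerns the initialization and the other the target.

**Upstream regime.** The overall scale of a network moves it between lazy and rich learning [2]. Kunin et al. [1] showed that the relative scale of the layers matters too, and that its direction is important. When early layers are faster than later ones, a nonlinear network can change its features rapidly while hardly moving in parameter space. They observed that this lowers test error and sample complexity, and identified the extension of their theory to deep nonlinear networks as its main limitation. That extension has to explain why a first layer can be trained at all through a deep random function, whose landscape might be full of poor local minima.

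**Leap complexity.** Once some directions are known, they can help to reveal others. The *leap* of a target is the largest degree in unknown directions that must be detected at once. Abbe et al. [3] conjectured that fully connected networks trained by online SGD learn a target of leap $k$ from about $d^{\max(k-1,1)}$ samples. Kernel methods instead pay for the degree of the target, which can be arbitrarily larger. Existing polynomial-time guarantees for networks at this sample size restrict the target, and most train the layers in separate stages.

**Our contributions.** We prove that an upstream initialization attains the conjectured sample exponent for every Gaussian multi-index model (Theorem 3.2). To our knowledge this is the first such guarantee for a network trained by gradient descent in polynomial time. It appears to be new even for the class of all targets of leap at most two, where the sample size is nearly linear in $d$. The result holds at every sufficiently large depth, for every smooth nonlinear activation, and with noisy vector-valued labels. It follows from a global description of the training landscape of the first layer (Theorem 4.1). We use full-batch updates and a modified first layer, so we do not prove the conjecture as stated for online SGD. Section 5 lists the differences.

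**Notation.** We write $\ell=\log d$ and $D=d+1$. The notation $\tilde O$ hides constants and powers of $\ell$, and all limits are as $d\to\infty$. For functions, $\|\cdot\|$ is the Gaussian $L^2$ norm. The projection onto a subspace $U$ is $P_U$. For a tensor $R$ and matrices $V_j$, we set $R[V_1,\dots,V_N]=(V_1\otimes\cdots\otimes V_N)R$. A vector placed in a slot is contracted with that slot, and an exponent inside brackets denotes repetition. The matrix $T_{(j)}$ is the flattening of $T$ with rows indexed by slot $j$, and $\|\cdot\|_*$ is the nuclear norm. The Hermite tensors of $\varphi$ are $H_j(\varphi)=\mathbb E[\varphi(x)\mathrm{He}_j(x)]/\sqrt{j!}$, so that $\|\varphi\|^2=\sum_j\|H_j(\varphi)\|_F^2$.

## 2 Related Work

**Relative scale.** Layer imbalance is best understood in linear networks, where it governs implicit bias, exact dynamics and convergence rates [1, 4, 5, 6]. In shallow ReLU networks it affects alignment and neuron specialization [1, 7]. Here it yields a sample complexity guarantee for a deep nonlinear network.

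**Networks that learn multi-index models.** The exponent $k-1$ first appeared for online SGD with a single index and a known link function [8]. Abbe et al. used layer-wise training to learn generic Boolean targets of leap one [9] and, with an added projection step, sums of nested Hermite monomials [3]. Other layer-wise results assume a nondegenerate link function [10, 11], or describe the directions found by a few large steps [12]. Bietti et al. [13] treat general targets, for a population flow on the Grassmannian in which the link function is fitted infinitely fast. Mean-field Langevin dynamics needs few samples but may need exponential time [14]. General convergence theorems for noiseless mean-field flows assume that the flow converges [15]. Our result combines general targets, finite samples and polynomial time.

**Other algorithms and lower bounds.** The exponent $k-1$ is not optimal among all algorithms. For a single index, smoothing the loss gives $k/2$ [16], and reusing batches can do better still [17]. Damian et al. [18] introduced the generative leap $k^\star$. They gave a spectral algorithm using about $d^{\max(k^\star/2,1)}$ samples and a matching lower bound for low-degree methods. Our question is what gradient descent on a network achieves.

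**Random landscapes.** Subag [19] controlled the Hessian of a spherical spin glass at all points simultaneously, using the very strong concentration of its spectrum. Montanari and Subag [20] used this approach to solve random polynomial equations. Lemma A.3 adapts the idea to block matrices and arbitrary residuals. We also borrow the use of Stein's identity on irrelevant input directions from [21], and the coupling argument for escaping saddles from [22].

## 3 A Deep Upstream Network That Learns Every Multi-Index Model

**Data.** The input is $x\sim\mathcal N(0,I_d)$. The law of the label $y\in\mathbb R^c$ given $x$ depends only on $P_{U_0}x$, where $U_0$ is an unknown subspace of dimension $q$. In orthonormal coordinates on $U_0$, this law is fixed as $d$ grows. We assume $\Pr(|y|>t)\le C\exp(-t^{1/C})$ for some $C$.

Let $f_*(x)=\mathbb E[y\mid x]$ and $Y_j=H_j(f_*)$. Let $f_*^{\le N}$ be the projection of $f_*$ onto polynomials of degree at most $N$. Let $U\subseteq U_0$ be the smallest subspace such that $f_*$ is a function of $P_Ux$.

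**Definition 3.1 (Leap).** The target has *leap at most $k$* if, for every proper subspace $U_1\subsetneq U$, there are $1\le i\le k$ and $j\ge i$ such that $Y_j$ does not vanish on $U_1^{\otimes(j-i)}\otimes(U\cap U_1^\perp)^{\otimes i}$.

This is the basis-independent form of the leap [3, 13]. By minimality of $U$, each $U_1$ admits some such pair $(i,j)$ with $i\ge1$. Nonvanishing is an open condition on $U_1$, and Grassmannians are compact. Hence every target has finite leap, and there is an $N_0$ such that $j\le N_0$ always suffices in the definition.

**Network.** The first layer is a weight-normalized linear embedding with a skip connection. Given a constant $b\ge1$ and weights $W\in\mathbb R^{r\times D}$, set

$$
\tilde x=(b,x),\qquad z=\bar W\tilde x,\qquad 
\bar W=\begin{pmatrix}W/\|W\|_F\\ E\end{pmatrix},\qquad 
E=\frac1b\,\mathrm{diag}\big(1,d^{-1/2},\dots,d^{-1/2}\big).
$$

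Thus $\|\bar W\|_F\le2$. Unusually large embeddings are clipped by a smooth map $\pi$. It is the identity on $\{|z|\le\ell\}$, takes values in $\{|z|\le2\ell\}$, and has its first three derivatives bounded by a constant.

The embedding is followed by $L$ fully connected hidden layers of width $4m$:

$$
p_1=M_1\pi(z)+\beta_1,\qquad p_{l+1}=M_{l+1}\sigma(p_l)+\beta_{l+1},\qquad f(x;\theta)=M_{L+1}\sigma(p_L).
$$

The activation $\sigma$ is any smooth function that is not affine, such as tanh, GELU or SiLU. The parameters $\theta$ are $W$ and all the $M_l$ and $\beta_l$.

**Initialization.** All biases start at a point $t_0$ with $\sigma''(t_0)\ne0$. Hidden neurons start in sign-symmetric groups of four, with Gaussian incoming weights $w,-w,w',-w'$ and outgoing weights $v,v,-v,-v$. To be precise, let $A_l,B_l$ (with $m$ rows) and $a\in\mathbb R^{c\times m}$ have independent standard Gaussian entries. For a scale $\zeta>0$, put

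$$
G_l=\zeta\begin{pmatrix}A_l+B_l\\-A_l-B_l\\A_l-B_l\\-A_l+B_l\end{pmatrix},\qquad 
S=\frac{(I_m,\ I_m,\ -I_m,\ -I_m)}{4\zeta^2\sigma''(t_0)\sqrt m}.
$$

We take $M_1=G_1$, $M_l=G_lS$ for $2\le l\le L$, and $M_{L+1}=b\,r^{-1/2}aS$. The weights are not tied during training.

The embedding $W$ is uniform on the sphere $\|W\|_F=1/\alpha$. The *relative scale* $\alpha$ does not affect the initial function. Gradient flow conserves $\|W\|_F$, and the direction of $W$ learns at a speed proportional to $\alpha^2$. So $\alpha\gg1$ is upstream, as in the experiments on normalized networks in [1].

**Training.** Given $n$ independent samples, let $\hat{\mathcal L}(\theta)=\frac1{2n}\sum_i|y_i-f(x_i;\theta)|^2$. All parameters follow

$$
\theta_{t+1}=\theta_t-\eta\alpha^{-2}\nabla\hat{\mathcal L}(\theta_t)+\alpha^{-1}\xi_t ,\qquad t<t_{\max},
$$

where the $\xi_t$ are independent and uniform in the ball of radius $t_{\max}^{-2}$. We have not optimized the following choices:

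$$
r=d^{k+4},\qquad m=r^{40},\qquad \Lambda=d^{k+2},\qquad \eta=\Lambda^{-3},\qquad t_{\max}=\Lambda^K .
$$

**Theorem 3.2.** *Let the target have leap at most $k$, where $k\ge2$. Fix $K\ge17$ and a depth $L$ with $N:=2^L\ge\max(4,N_0)$. There are constants $b,C_1,C_2,c_1>0$ with the following property. Suppose that*

$$
d^{k-1}(\log d)^{C_1}\le n\le d^k,\qquad \zeta=d^{-C_1},\qquad \alpha\ge d^{C_2}.
$$

*Then with probability $1-o(1)$, uniformly over $\Lambda^{17}\le t\le t_{\max}$:*

1. *The network generalizes: $\|f(\cdot\,;\theta_t)-f_*^{\le N}\|=o(1)$.*
2. *It learns every relevant direction: $|W_t(0,u)|\ge c_1\|W_t\|_F$ for all unit $u\in U$.*
3. *Its parameters hardly move: $|\theta_t-\theta_0|\le t_{\max}/\alpha$.*

Since $f_*^{\le N}\to f_*$ as $N$ grows, any fixed accuracy is reached at a depth independent of $d$. The exponents of $d$ in the sample size, width and number of steps depend only on $k$. At initialization, the ratio $|W(0,u)|/\|W\|_F$ is of order $d^{-1/2}$. Parts 2 and 3 therefore describe the rapid rich regime of [1], with a large change of features and a small change of parameters.

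**Classification.** With one-hot labels, $f_*$ is the vector of class probabilities, and the excess classification error is at most $\sqrt2\,\|f-f_*\|$. Definition 3.1 then gives the generative leap of [18]. The network thus approaches the Bayes error from $\tilde O(d)$ samples whenever $k^\star\le2$. This is the whole range in which the low-degree lower bound of [18] permits nearly linear sample size.

**Comparison with the lazy regime.** If only the readout moves, or the network follows its linearization, the predictor lies in a space of dimension at most $cn+1$ that does not depend on the labels. The following standard dimension bound then applies (compare [23]).

**Proposition 3.3.** *Rotate the target by a uniformly random orthogonal matrix. Suppose that $f$ lies in a space of dimension at most $cn+1$ that is independent of the rotation. If $j\ge1$ and $n=o(d^j)$, then $\mathbb E\|f-f_*\|^2\ge\|Y_j\|_F^2-o(1)$.*

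For example, $x_1+x_1x_2+\dots+x_1\cdots x_q$ has leap one. It needs order $d^q$ samples in the lazy regime and $\tilde O(d)$ samples from an upstream initialization.

## 4 The Landscape of the First Layer

**A random polynomial.** For small $\zeta$, each group of four neurons multiplies two linear forms. The hidden layers are then close to the recursion

$$
h_0(z)=z,\qquad h_l(z)=m^{-1/2}\,\big(A_lh_{l-1}(z)\big)\odot\big(B_lh_{l-1}(z)\big).
$$

Define symmetric tensors $J=(J_1,\dots,J_c)$ of order $N$ by $J[z^N]=r^{-1/2}a\,h_L(z)$. For large $\alpha$ the later layers stay near their initial values. The embedding then descends the function

$$
\mathcal L(W)=\frac1{2n}\sum_i\big|y_i-bJ[\pi(\bar W\tilde x_i)^N]\big|^2
$$

on the sphere $\|W\|_F=1$. Write $g_W(x)=bJ[(\bar W\tilde x)^N]$ for the unclipped predictor.

We call $W$ *stable* if the Riemannian gradient of $\mathcal L$ at $W$ has norm at most $1/n$ and its Riemannian Hessian is at least $-1/n$. Every local minimum is stable.

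**Theorem 4.1.** *Take the target, depth and widths of Theorem 3.2, let $b$ and then $C_1$ be large enough, and let $d^{k-1}\ell^{C_1}\le n\le d^k$. With probability $1-o(1)$,*

$$
\sup_{W\ \mathrm{stable}}\|g_W-f_*^{\le N}\|=o(1).
$$

The proof is in Appendix C. It studies the residuals $\rho_i\in\mathbb R^c$ through the quantities

$$
R=\frac1n\sum_i\rho_i\otimes\tilde x_i^{\otimes N},\qquad 
\mu=\max_{|u|=1}\big\|R[\bar W^{N-2},I,u]\big\|_F. \tag{1}
$$

Brackets act on the $N$ input slots, and Frobenius norms include the output index. The number $\mu$ measures the correlation of the residual with products of $N-2$ current features and two arbitrary linear forms. Let $\lambda$ be the Lagrange multiplier of the constraint $\|W\|_F=1$. There are three steps.

***Correlated residuals create negative curvature.*** The residual part of the Hessian contains a centered Gaussian matrix with many eigenvalues of size $\mu$ and of each sign. No choice of $W$ can remove them. At a stable point, $\mu$ is therefore at most of order $\lambda$.

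***The constraint is almost slack.*** A large multiplier would force $W$ to be nearly of low rank and to use all the output amplitude available to it. When $b$ is large, that amplitude far exceeds the size of the labels. So $\lambda$ is at most of the order of the sampling error, $\tilde O(\sqrt{d/n})$.

***Small correlations rule out every leap.*** Two new directions enter $\mu$ at no cost. Each further direction can be read from the skip connection at a cost of order $\sqrt d$. The residual is thus nearly orthogonal to all terms with at most $k$ new factors once $d^{(k-2)/2}\sqrt{d/n}$ is small. This gives the exponent $k-1$.

## 5 Conclusion

An upstream initialization lets a deep nonlinear network learn every Gaussian multi-index model at the sample exponent predicted by its leap. The slow layers keep their randomness, which gives the first layer a way downhill until the target is learned.

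**Limitations.** The result is asymptotic and its polynomial widths are very large. The imbalance is strong enough that the later layers are nearly frozen, and we make no claim about balanced initializations. The proof uses Gaussian inputs, a smooth activation, a sign-symmetric initialization, and an embedding with normalization, clipping and a skip connection. Training is full-batch with small injected noise, over a polynomial horizon. We prove no matching lower bound for this algorithm.

**Future work.** It would be valuable to reach the same exponent with online SGD, and to learn whether another profile of layer speeds reaches $k/2$.

## A The Random Layers

Throughout the appendices, $d$ is large. The positive constants $C$ and $c_0$ may depend on the target, $\sigma$, $L$ and $k$, but not on $b$ or $d$. The constants $C_b$, and those hidden in $\tilde O$ and $o$, may also depend on $b$. A quantity is *negligible* if it is smaller than every power of $1/d$. We use the standard Gaussian concentration, Sudakov–Fernique, symmetrization and contraction inequalities [24].

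### A.1 Covariance

Let $\|T\|_\wedge$ be the least sum of norms in a decomposition of $T$ into rank-one tensors.

**Lemma A.1.** *With probability $1-o(1)$ over the $A_l,B_l$, the following holds conditionally on them. The tensors $J_1,\dots,J_c$ are independent centered Gaussians, and for all $T,T'$ and each output $o$,*

$$
\big|\,r\,\mathbb E\langle J_o,T\rangle\langle J_o,T'\rangle-\langle\mathrm{Sym}\,T,\mathrm{Sym}\,T'\rangle\big|\le\delta\,\|T\|_\wedge\|T'\|_\wedge,\qquad \delta=Cr^{-10}.
$$

*Proof.* Fix unit vectors $z,z'$. Given the earlier layers, $\langle h_l(z),h_l(z')\rangle$ is a Gaussian polynomial of degree four with mean $\langle h_{l-1}(z),h_{l-1}(z')\rangle^2$. Its variance is at most $C/m$ as long as the previous features have norm at most two.

By hypercontractivity, such a polynomial deviates by $t$ standard deviations with probability at most $Ce^{-c_0\sqrt t}$. Induction on $l$, applied also to $(z,z)$ and $(z',z')$, gives

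$$
|\langle h_L(z),h_L(z')\rangle-\langle z,z'\rangle^N|\le Cm^{-1/4}
$$

except with probability $C\exp(-c_0m^{1/8})$. Since $m^{1/8}=r^5$, this holds simultaneously on a net of pairs of any small constant mesh.

The difference is homogeneous of degree $N$ in each argument. By polarization, the norm of its multilinear form is at most $C$ times its supremum on the spheres. That supremum is therefore at most twice the maximum on a fine enough net. The resulting bound on the multilinear form is the claim, because the rows of $a$ are independent standard Gaussians. ∎

We condition on this event. It implies $|h_L(z)|\le2$ for unit $z$. So with probability $1-o(1)$ we also have the crude bound $|\langle J_o,T\rangle|\le m\|T\|_\wedge$, which we use to pass from nets to all points.

### A.2 An upper bound

Call a tensor *admissible* if it is a sum of $n$ rank-one tensors whose norms add up to at most $d$, and whose factors in each slot span at most $D$ dimensions.

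**Lemma A.2.** *With probability $1-o(1)$, every admissible $T$ and every output $o$ satisfy*

$$
|\langle J_o,T\rangle|\le C\sum_{j=1}^N\|T_{(j)}\|_*+\frac1n .
$$

*In particular, $|J[z_1,\dots,z_N]|\le C\prod_j|z_j|$.*

*Proof.* Every admissible tensor has the form $T_O=T[O_1,\dots,O_N]$, where $T$ is admissible on $\mathbb R^D$ and the $O_j$ are isometries. Isometries preserve the nuclear norms of the flattenings.

Fix $T$, and let the $O_j$ range over all contractions $\mathbb R^D\to\mathbb R^{r+D}$. Changing one slot at a time and using Lemma A.1 gives

$$
\mathbb E\langle J_o,T_O-T_{O'}\rangle^2\le\frac Cr\sum_j\Big(\|(O_j-O_j')T_{(j)}\|_F^2+\delta d^2\|O_j-O_j'\|_F^2\Big).
$$

The right side is the increment variance of the process

$$
\sqrt{C/r}\,\sum_j\Big(\langle\Gamma_j,O_jT_{(j)}\rangle+\sqrt\delta\,d\,\langle\Gamma_j',O_j\rangle\Big),
$$

where $\Gamma_j,\Gamma_j'$ are independent standard Gaussian matrices. A singular value decomposition gives $\mathbb E\sup_{O_j}\langle\Gamma_j,O_jT_{(j)}\rangle\le\sqrt{r+D}\,\|T_{(j)}\|_*$. By Sudakov–Fernique,

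$$
\mathbb E\sup_O\langle J_o,T_O\rangle\le C\sum_j\|T_{(j)}\|_*+C\sqrt\delta\,dD .
$$

By Gaussian concentration, the supremum exceeds its mean by more than $\|T\|_F+\sqrt\delta\,d$ with probability at most $e^{-r/2}$. Here $\|T\|_F\le\|T_{(1)}\|_*$. Replacing $O_1$ by $-O_1$ handles the absolute value.

The admissible tensors on $\mathbb R^D$ have an $m^{-2}$-net in $\|\cdot\|_\wedge$ of size $\exp(CnD\ell)=e^{o(r)}$. A union bound and the crude bound prove the first claim. The second is the case of a rank-one tensor with unit factors. ∎

### A.3 Curvature at every point

We pad matrices in $\mathbb R^{r\times D}$ with $D$ zero rows when needed.

**Lemma A.3.** *Fix inputs with $|\tilde x_i|^2\le Cd$. With probability $1-o(1)$, the following holds for every $\bar W$ with $\|\bar W\|_F\le2$, and all $\rho_i\in\mathbb R^c$ with $|\rho_i|\le\sqrt d$ that vanish when $|\bar W\tilde x_i|>\ell$. The quadratic form*

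$$
\mathsf H[\Delta]=\frac1n\sum_i\rho_i\cdot J\big[\Delta\tilde x_i,\Delta\tilde x_i,(\bar W\tilde x_i)^{N-2}\big],\qquad \Delta\in\mathbb R^{r\times D},
$$

*has at least $r/16$ eigenvalues that are at least $c_0\mu-1/n$, where $\mu$ is defined by (1).*

*Proof.* Fix $\bar W$ and $\rho$. Suppose first that the covariance in Lemma A.1 is exact, meaning $\delta=0$. We may assume $\mu>0$.

**Block structure.** Let $(b_\nu)$ be an orthonormal basis of the symmetric tensors of order $N-2$ on the range of $\bar W$. Write $R_o[\bar W^{N-2},I,I]=\sum_\nu b_\nu\otimes R_{o\nu}$, with symmetric $D\times D$ matrices $R_{o\nu}$. Then

$$
\mu^2=\Big\|\sum_{o,\nu}R_{o\nu}^2\Big\|_{\rm op}.
$$

Let $\mathcal E\subseteq\mathbb R^r$ consist of the vectors orthogonal to the range of $\bar W$, and put $r'=\dim\mathcal E\ge r-D$. The compression of $\mathsf H$ to $\mathcal E\otimes\mathbb R^D$ is

$$
\mathsf H'=\sum_{o,\nu}X_{o\nu}\otimes R_{o\nu},\qquad X_{o\nu}=J_o[b_\nu,\cdot,\cdot]\big|_{\mathcal E}.
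$$

The $X_{o\nu}$ are independent GOE matrices. Their coordinates in an orthonormal basis of symmetric matrices have variance $\gamma^2=1/\big(r\binom N2\big)$. Thus $\mathbb EX_{o\nu}^2=v^2I$, where $v^2=\gamma^2(r'+1)/2\ge c_0$.

**Expected number of large eigenvalues.** Write $\mathsf H'=\sum_sg_sK_s$ with independent standard Gaussians $g_s$. Then

$$
\sum_sK_s^2=v^2I\otimes\sum_{o,\nu}R_{o\nu}^2\preceq v^2\mu^2I .
$$

For a unit vector $\psi$, each of the three Wick pairings in $\mathbb E\langle\psi,\mathsf H'^4\psi\rangle$ is at most $v^4\mu^4$. For the crossing pairing, this follows from $\sum_{s,t}\langle K_tK_s\psi,K_sK_t\psi\rangle\le\sum_{s,t}|K_tK_s\psi|^2$.

Let $u$ be a top unit eigenvector of $\sum R_{o\nu}^2$. Average the expected spectral measures of $\mathsf H'$ at the vectors $e\otimes u$, with $e$ running over an orthonormal basis of $\mathcal E$. The resulting probability measure is symmetric, has second moment $v^2\mu^2$, and has fourth moment at most $3v^4\mu^4$. By Paley–Zygmund, it gives mass at least $3/32$ to $[v\mu/2,\infty)$. The expected number of eigenvalues in that interval is therefore at least $3r'/32$.

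**Concentration.** Let $\phi$ equal $0$ below $v\mu/4$ and $1$ above $v\mu/2$, and be linear in between. The map $g\mapsto\mathsf H'$ is $\gamma\sqrt D\mu$-Lipschitz in Frobenius norm. By the Hoffman–Wielandt inequality, $\operatorname{tr}\phi(\mathsf H')$ is Lipschitz in $g$ with constant at most

$$
\sqrt{rD}\cdot\frac4{v\mu}\cdot\gamma\sqrt D\mu\le CD .
$$

So, except with probability $\exp(-c_0r^2/D^2)$, at least $r/16$ eigenvalues of $\mathsf H'$ exceed $v\mu/4$. By interlacing, the same is true of $\mathsf H$.

**The actual covariance.** The matrix $\mathsf H$ has $(rD)^2\le r^3$ entries. Each pairs $J$ with tensors of norm $\|\cdot\|_\wedge\le d^2$. The exact and actual covariance matrices of these entries therefore differ by at most $Cr^3\delta d^4$ in operator norm.

Couple the two matrices through one standard Gaussian vector in $\mathbb R^{(rD)^2}$, and use $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm op}\le\|\Sigma-\Sigma'\|_{\rm op}^{1/2}$. Except with probability $e^{-r^2}$, they differ by at most $Cr^3\sqrt\delta\,d^2\le1/(2n)$.

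**Union bound.** By the crude bound on $J$, both $\mathsf H$ and $\mu$ are $d^C$-Lipschitz in $(\bar W,\rho)$. The allowed pairs contain a net of any fixed inverse-polynomial mesh with $\exp(CrD\ell)$ points. Since $rD\ell=o(r^2/D^2)$, the lemma follows. ∎

## B Uniform Convergence

### B.1 Few samples are clipped

Let $\tilde X_{\mathcal I}$ have rows $\tilde x_i$ for $i\in\mathcal I$. A $p\times d$ standard Gaussian matrix has norm above $\sqrt d+\sqrt p+t$ with probability at most $e^{-t^2/2}$. A union bound over subsets shows that, except with negligible probability,

$$
\|\tilde X_{\mathcal I}\|_{\rm op}^2\le C(d+|\mathcal I|\ell)\ \text{ for all }\mathcal I,\qquad 
\max_i|P_{U_0}x_i|\le\ell,\qquad \max_i|y_i|=\tilde O(1). \tag{2}
$$

Suppose $\|V\|_F\le2$, and let $\mathcal B=\{i:|V\tilde x_i|>\ell\}$. Then $|\mathcal B|\ell^2\le4\|\tilde X_{\mathcal B}\|_{\rm op}^2$, so (2) gives

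$$
|\mathcal B|\le d,\qquad \|\tilde X_{\mathcal B}\|^2_{\rm op}\le Cd\ell . \tag{3}
$$

### B.2 A bound independent of width

Fix $J$ satisfying Lemma A.2. A *basic function* is one of the following:

- a coordinate of $y$;
- a linear form $\langle w,\tilde x\rangle$ with $|w|\le2$;
- a polynomial $J_o[V_1\tilde x,\dots,V_N\tilde x]$ with all $\|V_j\|_F\le2$.

**Lemma B.1.** *With probability $1-o(1)$, for every product $\varphi$ of at most $N+1$ basic functions and every $\mathcal I\subseteq[n]$ that omits at most $d$ indices,*

$$
\Big|\frac1n\sum_{i\in\mathcal I}\varphi(x_i,y_i)-\mathbb E\varphi\Big|\le\tilde O\big(\sqrt{d/n}\big)\Big(1+\max_{i\in\mathcal I}|\varphi(x_i,y_i)|\Big).
$$

*Proof.* Call a class *small* if it is uniformly bounded by $\tilde O(1)$ and, on samples satisfying (2), has Rademacher complexity

$$
\mathbb E_\varepsilon\sup_\varphi\Big|\frac1n\sum_i\varepsilon_i\varphi(x_i,y_i)\Big|=\tilde O\big(\sqrt{d/n}\big).
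$$

Smallness is preserved by averaging and, by contraction, under Lipschitz functions. It is also preserved by products of a bounded number of classes, since $4uv=(u+v)^2-(u-v)^2$. In particular, linear forms with $|w|\le2\ell$ become small after clipping at any level $\tilde O(1)$.

**Cutoffs.** Let $\chi$ equal $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and be linear in between. Put $\chi_V(x)=\chi(|V\tilde x|/\ell)$ for $\|V\|_F\le2$. This is a fixed Lipschitz function of

$$
e^{-|V\tilde x|^2/(2\ell^2)}=\mathbb E_\xi\cos\big(\langle V^\top\xi,\tilde x\rangle/\ell\big),
$$

where $\xi$ is standard Gaussian. Since $|V^\top\xi|\le2\ell$ except with negligible probability, the cutoffs form a small class.

**Truncated polynomials.** Put $\omega_i=\prod_j\chi_{V_j}(x_i)$. The tensor $T=\frac1n\sum_i\varepsilon_i\omega_i\bigotimes_jV_j\tilde x_i$ is admissible. By Lemma A.2, it suffices to bound the nuclear norms of its flattenings. For independent standard Gaussian vectors $\xi_j$,

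$$
\|T_{(1)}\|_*\le\|V_1\|_F\Big\|\frac1n\sum_i\varepsilon_i\omega_i\,\tilde x_i\otimes\bigotimes_{j\ge2}V_j\tilde x_i\Big\|_F
\le2\Big(\mathbb E_\xi\Big|\frac1n\sum_i\varepsilon_i\omega_i\tilde x_i\prod_{j\ge2}\langle V_j^\top\xi_j,\tilde x_i\rangle\Big|^2\Big)^{1/2}.
$$

Outside an event of negligible contribution, $|V_j^\top\xi_j|\le2\ell$, and $|\langle V_j^\top\xi_j,\tilde x_i\rangle|\le2\ell^2$ whenever $\omega_i\ne0$. These linear forms may therefore be clipped at $2\ell^2$.

Write the Euclidean norm as a supremum over unit vectors $u$. By (3) and Cauchy–Schwarz, clipping $\langle u,\tilde x_i\rangle$ at $\ell$ costs $\tilde O(d/n)$. What remains is bounded, uniformly in the $V_j$ and $\xi_j$, by the Rademacher supremum of a product of cutoffs and clipped linear forms. The other flattenings are handled in the same way. Hence the functions $\prod_j\chi_{V_j}(x)\cdot J_o[V_1\tilde x,\dots,V_N\tilde x]$ form a small class.

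**Removing the truncation.** Define $\varphi^\circ$ by truncating each polynomial factor in this way, clipping each linear factor at $\ell$, and clipping the labels at the level in (2). The class of all $\varphi^\circ$ is small. By symmetrization and bounded differences, its empirical and population means agree uniformly to within $\tilde O(\sqrt{d/n})$.

Gaussian tails and Cauchy–Schwarz make $\mathbb E|\varphi-\varphi^\circ|$ negligible. By (3), the two functions differ on at most $Cd$ samples. These samples and those outside $\mathcal I$ contribute at most $\tilde O(d/n)(1+\max_{\mathcal I}|\varphi|)$. ∎

## C Proving Theorem 4.1

We work on the events of (2) and of Lemmas A.2, A.3 and B.1. Fix a stable $W$ and write $g=g_W$. After padding with zero rows, $\bar W=W+E$. Let $e_0$ be the first coordinate vector of $\mathbb R^D$.

Let $\mathcal I=\{i:|\bar W\tilde x_i|\le\ell\}$. Set $\rho_i=y_i-g(x_i)$ for $i\in\mathcal I$, and $\rho_i=0$ otherwise. Then $|\rho_i|=\tilde O(1)$. Define $R$ and $\mu$ by (1), and put

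$$
\Phi[V_1,\dots,V_N]=\frac1n\sum_i\rho_i\cdot J[V_1\tilde x_i,\dots,V_N\tilde x_i]=\langle J,R[V_1,\dots,V_N]\rangle .
$$

Let $\epsilon=\ell^C\sqrt{d/n}$, with $C$ so large that every $\tilde O(\sqrt{d/n})$ error below is $o(\epsilon)$. Choose $C_1$ so that $\epsilon\,d^{(k-2)/2}\to0$. All estimates are uniform in $W$.

### C.1 Consequences of stability

Extend $\mathcal L$ off the sphere using $\bar W=W+E$, and set $\lambda=-\langle W,\nabla\mathcal L\rangle$. Stability says that $\|\nabla\mathcal L+\lambda W\|_F\le1/n$ and that $\nabla^2\mathcal L+\lambda I\succeq-I/n$ on $W^\perp$.

The loss of one sample has first and second derivatives of size $\tilde O(1)$ in $z$. By (3), the samples outside $\mathcal I$ thus contribute $\tilde O(d/n)$ to the gradient and to the operator norm of the Hessian. It follows that

$$
\lambda\langle W,\Delta\rangle=bN\,\Phi[\Delta,\bar W^{N-1}]+o(\epsilon)\qquad\text{for }\Delta\in\mathbb R^{r\times D},\ \|\Delta\|_F\le1. \tag{4}
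$$

The samples in $\mathcal I$ contribute to the Hessian a Gauss–Newton term of rank at most $cn$, minus $bN(N-1)\mathsf H$. Since $cn+1<r/16$, the eigenspace provided by Lemma A.3 contains a unit vector orthogonal to $W$ on which the Gauss–Newton term vanishes. Testing the Hessian on this vector gives

$$
b\mu\le C\lambda+o(\epsilon). \tag{5}
$$

Call a matrix $V$ *dominated* if $V^\top V\preceq\bar W^\top\bar W$. Replacing $\bar W$ by a dominated matrix in a slot of $R$ cannot increase the Frobenius norm. For dominated $V_1,\dots,V_N$, we claim that

$$
|\Phi[V_1,\dots,V_N]|\le C\mu\min_j\|V_j\|_F+o(\epsilon). \tag{6}
$$

Indeed, the tensor $R_o[V_1,\dots,V_N]$ is admissible. Its first flattening has nuclear norm at most

$$
\|V_1\|_F\,\|R[I,V_2,\dots,V_N]\|_F\le\|V_1\|_F\|V_2\|_F\,\mu,
$$

where we applied the definition of $\mu$ to each row of $V_2$. Any two distinct slots can play these roles. Dominated matrices have Frobenius norm at most two, so Lemma A.2 gives (6).

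### C.2 The multiplier is small

**Lemma C.1.** *If $b$ is a sufficiently large constant, then $\lambda\le\epsilon$. Consequently $\mu\le C\epsilon$.*

*Proof.* Suppose that $\lambda>\epsilon$. Then all errors are $o(\lambda)$, and (5) gives $b\mu\le C\lambda$.

**The embedding is nearly of low rank.** Let $P$ be the projection onto $U_0^\perp\subset\mathbb R^d$, extended to $\mathbb R^D$ by $Pe_0=0$. The matrix $EP$ is dominated, and $\|EP\|_F\le1/b$. Taking $\Delta=WP$ in (4) and using (6) gives

$$
\lambda\|WP\|_F^2\le bN\,\Phi[\bar WP,\bar W^{N-1}]+\frac{C\lambda}b
=\frac1n\sum_i\rho_i\cdot\nabla g(x_i)Px_i+\frac{C\lambda}b. \tag{7}
$$

The vector $Px$ is Gaussian and independent of $(y,P_{U_0}x)$. Let $\Delta_P$ be the Laplacian in the directions $U_0^\perp$. Gaussian integration by parts gives

$$
\mathbb E[(y-g)\cdot\nabla g\,Px]=\mathbb E[(y-g)\cdot\Delta_Pg]-\mathbb E\|\nabla g\,P\|_F^2\le\mathbb E[(y-g)\cdot\Delta_Pg]. \tag{8}
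$$

Write $\bar WP\bar W^\top=\sum_j\tau_jw_jw_j^\top$, with unit vectors $w_j$, weights $\tau_j\ge0$ and $\sum_j\tau_j\le4$. Then

$$
\Delta_Pg=bN(N-1)\sum_j\tau_j\,J[w_j,w_j,(\bar W\tilde x)^{N-2}].
$$

Lemma B.1 applies to both ends of (8). The constant vector $w_j$ equals $(w_je_0^\top/b)\tilde x$, and $|\bar WP\tilde x_i|=\tilde O(1)$ on $\mathcal I$ by (2). Hence the empirical average in (7) is at most

$$
\frac1n\sum_i\rho_i\cdot\Delta_Pg(x_i)+o(\lambda)=\frac{N(N-1)}b\sum_j\tau_j\langle J,w_j\otimes w_j\otimes T\rangle+o(\lambda),
$$

where $T=R[\bar W^{N-2},e_0,e_0]$. Here we used $\langle e_0,\tilde x_i\rangle=b$.

We have $\|T\|_F\le\mu$. The row $e_0^\top/b$ is dominated, so each flattening of each $T_o$ has nuclear norm at most

$$
\|\bar W\|_F\,\|R[I,\bar W^{N-3},e_0,e_0]\|_F\le2b\mu .
$$

Lemma A.2 now bounds the average by $C\mu+o(\lambda)\le C\lambda/b$. Returning to (7), we obtain

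$$
\|\bar WP\|_F^2\le C/b. \tag{9}
$$

**The predictor uses little of the available amplitude.** Taking $\Delta=W$ in (4), and applying (6) to the term containing $E$, gives

$$
\big|\lambda-bN\,\Phi[\bar W^N]\big|\le C\lambda/b. \tag{10}
$$

For large $b$, this implies $\frac1n\sum_i\rho_i\cdot g(x_i)=b\,\Phi[\bar W^N]>0$. Lemma B.1 then gives $\|g\|^2\le\mathbb E[y\cdot g]+o(1)$, so $\|g\|\le C$.

Define $F[v_1,\dots,v_N]=J[\bar Wv_1,\dots,\bar Wv_N]$, so that $g(x)=bF[\tilde x^N]$. For unit vectors $u_1,\dots,u_j\in\mathbb R^d$ with $0\le j\le N$,

$$
\mathbb E[\partial_{u_1}\cdots\partial_{u_j}g]=b\,\frac{N!}{(N-j)!}\,\mathbb E\,F[u_1,\dots,u_j,\tilde x^{N-j}].
$$

The left side has norm at most $\sqrt{j!}\,\|g\|\le C$. On the right, expand $\tilde x=be_0+x$. Terms of $F[\cdots]$ that contain $x$ have expectation of norm at most $Cb^{N-j-1}$, by Lemma A.2 and $\|\bar W\|_F\le2$. Therefore $|F[u_1,\dots,u_j,e_0^{N-j}]|\le C/b$. By multilinearity,

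$$
|F[v_1,\dots,v_N]|\le C/b\qquad\text{for all unit }v_1,\dots,v_N\in\mathbb R^D. \tag{11}
$$

**A contradiction.** For $s\in(0,1)$, split the singular value decomposition as $\bar W=W_++W_-$, where $W_+$ contains the singular values above $s$. Both parts are dominated, and $W_+$ has rank at most $4/s^2$. Since $\bar W(I-P)$ has rank at most $q+1$, (9) gives

$$
\|W_-\|_F^2\le(q+1)s^2+C/b .
$$

Let $v_i$ be the right singular vectors of $W_+$. Then $|R[v_{i_1},\dots,v_{i_N}]|\le\mu s^{-(N-2)}$. Together with (11), this gives

$$
|\Phi[W_+^N]|=\Big|\sum_{i_1,\dots,i_N}F[v_{i_1},\dots,v_{i_N}]\cdot R[v_{i_1},\dots,v_{i_N}]\Big|\le Cs^{-3N}\mu/b .
$$

Every other term in the expansion of $\Phi[\bar W^N]$ contains $W_-$ and is controlled by (6). Substituting into (10), we find

$$
\lambda\le C\lambda\big(s^{-3N}/b+s+b^{-1/2}\big).
$$

The constant $C$ depends on neither $s$ nor $b$. Choosing $s$ small and then $b$ large gives a contradiction. The bound on $\mu$ follows from (5). ∎

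### C.3 Using the leap

From now on $b$ is fixed. Let $W_x$ be the restriction of $\bar W$ to $\mathbb R^d$. For a new constant $s\in(0,1)$, let $\mathcal V$ be the span of the right singular vectors of $W_x$ with singular values at least $s$. Its dimension is at most $4/s^2$.

Put $g_{\mathcal V}=\mathbb E[g\mid P_{\mathcal V}x]$. The Gaussian Poincaré inequality and Lemma A.2 give

$$
\|g-g_{\mathcal V}\|^2\le\mathbb E\|\nabla g\,P_{\mathcal V^\perp}\|_F^2\le C_bs^2. \tag{12}
$$

The vector $e_0$ and every unit vector of $\mathcal V$ can be written as $\bar W^\top\xi$ with $|\xi|\le C_b/s$. For vectors in $\mathcal V$, the first row of $E$ is used to cancel the $e_0$ component. Through the other rows of $E$, every unit vector of $\mathbb R^d$ can be written as $\bar W^\top\xi$ with $|\xi|\le b\sqrt d$.

Consider $N$ vectors $w_l$ of norm at most one, of which at most $k$ lie in $U$ and the rest lie in $\mathcal V\cup\{e_0\}$. Two of them can occupy the unrestricted slots in (1). Hence

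$$
|R[w_1,\dots,w_N]|\le C_bs^{-N}d^{(k-2)/2}\mu=o(1).
$$

All the forms $\langle w_l,\tilde x_i\rangle$ are $\tilde O(1)$ on $\mathcal I$, so Lemma B.1 transfers this bound to the population residual $f_*-g$.

A contracted Hermite polynomial $\mathrm{He}_j(x)[w_1,\dots,w_j]$ is a combination, with bounded coefficients, of products of subcollections of the forms $\langle w_l,x\rangle$. Therefore

$$
H_j(f_*-g)[w_1,\dots,w_j]=o(1) \tag{13}
$$

whenever $j\le N$, at most $k$ of the $w_l$ lie in $U$, and the rest lie in $\mathcal V$. By multilinearity, the vectors $u\in U$ may be replaced by $P_{\mathcal V^\perp}u=u-P_{\mathcal V}u$.

Let $Q=P_UP_{\mathcal V}|_U$, so that $0\preceq Q\preceq I$. For any such operator on $U$, define

$$
\Psi(Q)=\sum_{j=1}^N\ \sum_{i=1}^{\min(j,k)}\big\|Y_j[Q^{j-i},(I-Q)^i]\big\|_F ,
$$

where exponents still denote repeated slots.

Apply (13) with $j-i$ vectors of the form $P_{\mathcal V}u$ and $i$ vectors of the form $P_{\mathcal V^\perp}u$, where $1\le i\le k$ and each $u$ ranges over an orthonormal basis of $U$. The tensor $H_j(g_{\mathcal V})$ vanishes on these arguments. So (12) bounds the contribution of $g$ by $C_bs$. Since $Y_j$ is supported on $U$, we obtain

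$$
\Psi(Q)\le C_bs+o(1). \tag{14}
$$

The function $\Psi$ is continuous on a compact set, and neither depends on $d$. Its only zero is $Q=I$. To see this, let $U_1=\ker(I-Q)$. The range of $Q$ contains $U_1$, and the range of $I-Q$ is $U\cap U_1^\perp$. If $\Psi(Q)=0$, then Definition 3.1 and $N\ge N_0$ force $U_1=U$.

By compactness, (14) implies $\|I-Q\|_{\rm op}\le\omega(s)$ for all large $d$, where $\omega(s)\to0$ as $s\to0$. Consequently,

$$
\|Y_j-Y_j[P_{\mathcal V}^j]\|_F\le j\sqrt{\omega(s)}\,\|Y_j\|_F .
$$

Finally, (13) with all vectors in $\mathcal V$ gives $H_j(g_{\mathcal V})=Y_j[P_{\mathcal V}^j]+o(1)$ for $j\le N$. Since $g$ has degree at most $N$, combining this with (12) yields

$$
\|g-f_*^{\le N}\|\le C_bs+C\sqrt{\omega(s)}+o(1).
$$

Let $d\to\infty$ and then $s\to0$. This proves Theorem 4.1. ∎

## D Proving Theorem 3.2 and Proposition 3.3

### D.1 Reducing to the first layer

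At initialization, the vectors $S\sigma(p_l)$ follow the recursion for $h_l$, with the product $uv$ replaced by

$$
\psi_\zeta(u,v)=\frac1{4\zeta^2\sigma''(t_0)}\sum_{s,s'\in\{\pm1\}}ss'\,\sigma\big(t_0+\zeta(su+s'v)\big).
$$

By Taylor's theorem, $\psi_\zeta(u,v)-uv$ and its first three derivatives are at most $C\zeta(1+|u|+|v|)^3$ whenever $\zeta(|u|+|v|)\le1$.

With probability $1-o(1)$, all entries of $A_l$, $B_l$ and $a$ are at most $d$ in absolute value. On $\{|z|\le2\ell\}$, the $h_l$ and their derivatives are then bounded by $d^C$. By increasing $C_1$, we can make the initial map from the clipped embedding to the output agree with $bJ[z^N]$ in $C^3$, to any prescribed inverse-polynomial accuracy. We can also keep all preactivations within $1/2$ of $t_0$.

Let $\theta'$ denote the parameters after the embedding. Their initial values are polynomially bounded. So there is a $C_3$ such that, for $|\theta'-\theta'_0|\le d^{-C_3}$, all preactivations stay within $1$ of $t_0$ and all derivatives of order at most four in $(z,\theta')$ are at most $d^{C_3}$.

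Rescale the parameters as $\Theta=(\hat W,\vartheta)=(\alpha W,\ \alpha(\theta'-\theta_0'))$, and write $\mathcal F(\Theta)=\hat{\mathcal L}(\theta)$. The update becomes

$$
\Theta_{t+1}=\Theta_t-\eta\nabla\mathcal F(\Theta_t)+\xi_t,\qquad |\xi_t|\le\varsigma:=t_{\max}^{-2}.
$$

Consider the region $\Omega=\{1/2\le\|\hat W\|_F\le2,\ |\vartheta|\le2t_{\max}\}$. For $C_1$ and then $C_2$ large enough, $\mathcal F$ is within $1/\Lambda$ of $\mathcal L(\hat W/\|\hat W\|_F)$ in $C^3(\Omega)$. By Lemma A.2 and (2), the latter function and its first three derivatives are $\tilde O(d^{3/2})$. So $\mathcal F$ and its first three derivatives have norm at most $\Lambda$ on $\Omega$.

While the iterates remain in $\Omega$, the descent inequality gives

$$
\mathcal F(\Theta_{t+1})\le\mathcal F(\Theta_t)-\frac\eta2|\nabla\mathcal F(\Theta_t)|^2+\Lambda\varsigma,
\qquad\text{and hence}\qquad
\frac\eta2\sum_t|\nabla\mathcal F(\Theta_t)|^2\le2\Lambda. \tag{15}
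$$

By scale invariance, $\nabla_{\hat W}\mathcal F$ is orthogonal to $\hat W$. The total change in $\|\hat W\|_F^2$ is therefore at most $4\eta\Lambda+5t_{\max}\varsigma=o(1)$. Each step has length $o(1)$. By induction, the iterates stay well inside $\Omega$ and $\|\hat W_t\|_F=1+o(1)$. The bound on the step length also proves part 3 of the theorem.

### D.2 Reaching a stable point

We use the coupling argument of [22]. Divide the first $\Lambda^{17}$ steps into $\Lambda^{12}$ blocks of length $\Lambda^5$. The *cost* of a block is its contribution to the sum in (15). Call a block *bad* if, at its first point, $|\nabla\mathcal F|>1/\Lambda$ or $\lambda_{\min}(\nabla^2\mathcal F)<-1/\Lambda$. We show that a bad block costs at least $\Lambda^{-10}/8$, except with negligible conditional probability.

A large gradient already costs $\Lambda^{-5}/2$ in the first step. Next, suppose that the iterates leave the ball of radius $\Lambda^{-4}$ around the first point of the block. Then $\eta\sum|\nabla\mathcal F|\ge\Lambda^{-4}/2$ over the block, and Cauchy–Schwarz gives a cost of at least $\Lambda^{-10}/8$. It remains to show that negative curvature forces such an exit.

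Let $\mathsf A$ be the Hessian at the first point, with lowest eigenvalue $-\gamma<-1/\Lambda$ and unit eigenvector $e$. Fix all the noise in the block except its first vector. Suppose that two choices of this vector differ by $we$ with $w>0$, and that both resulting runs stay in the ball. Their difference satisfies

$$
\Delta_1=we,\qquad \Delta_{j+1}=(I-\eta\mathsf A-\eta\mathsf E_j)\Delta_j,\qquad \|\mathsf E_j\|_{\rm op}\le\Lambda^{-3}.
$$

Put $\kappa=1+\eta\gamma=\|I-\eta\mathsf A\|_{\rm op}$. Expanding the product gives, for $j\le\Lambda^5$,

$$
|\Delta_j-\kappa^{j-1}we|\le w\kappa^{j-1}\big(e^{1/\Lambda}-1\big).
$$

At $j=\Lambda^5$ we have $\kappa^{j-1}\ge e^{\Lambda/2}$, which forces $w\le e^{-\Lambda/2}$.

The set of first noise vectors that do not cause an exit thus has width at most $e^{-\Lambda/2}$ along every line parallel to $e$. Its probability is at most $e^{-\Lambda/2}\sqrt{\dim\Theta}/\varsigma$, which is negligible.

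If all blocks were bad, then with probability $1-o(1)$ their total cost would be at least $\Lambda^2/8$, contradicting (15). So some block is not bad. Since $1/\Lambda=o(1/n)$, the normalized embedding is stable at the first point of that block, at a time $t_1\le\Lambda^{17}$.

### D.3 Generalization at all later times

Let $g_t$ be the polynomial predictor at the normalized embedding of step $t$. The approximation in Appendix D.1 and Gaussian tails give $\|f(\cdot\,;\theta_t)-g_t\|=o(1)$. By (3) and Lemma B.1, uniformly in $t$,

$$
2\hat{\mathcal L}(\theta_t)=\mathbb E|y-g_t|^2+o(1)=\mathbb E|y-f_*^{\le N}|^2+\|g_t-f_*^{\le N}\|^2+o(1).
$$

The last norm is $o(1)$ at time $t_1$ by Theorem 4.1. By (15), the training loss increases by at most $t_{\max}\Lambda\varsigma=o(1)$ afterwards. This proves part 1.

For part 2, take a unit vector $u\in U$ and apply Definition 3.1 to $U_1=U\cap u^\perp$. This gives $\partial_uf_*^{\le N}\ne0$. By compactness, $\|\partial_uf_*^{\le N}\|\ge c_0$ for all such $u$.

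Differentiation has norm at most $\sqrt N$ on polynomials of degree at most $N$. So part 1 gives $\|\partial_ug_t\|\ge c_0/2$. On the other hand, Lemma A.2 gives

$$
\|\partial_ug_t\|\le C_b|\bar W_t(0,u)|\le C_b\Big(\frac{|W_t(0,u)|}{\|W_t\|_F}+d^{-1/2}\Big).
$$

Part 2 follows, which completes the proof of Theorem 3.2. ∎

### D.4 The lazy lower bound

Let $\mathcal H_j$ be the space of traceless symmetric tensors of order $j$ on $\mathbb R^d$. It is an irreducible representation of the orthogonal group, of dimension $\Theta(d^j)$. Fix an output coordinate $o$, and let $Y^\circ$ be the projection of $(Y_j)_o$ onto $\mathcal H_j$.

For $j=1$, the two tensors coincide. For $j\ge2$, the trace of $(Y_j)_o$ has bounded norm, because the tensor is supported on $U$. The map $T\mapsto\mathrm{Sym}(I_d\otimes T)$ has range $\mathcal H_j^\perp$, and its smallest singular value on symmetric tensors is of order $\sqrt d$. Its adjoint is the trace, so $\|(Y_j)_o-Y^\circ\|_F=O(d^{-1/2})$.

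The traceless part of $H_j(f_o)$ lies in a subspace $\mathcal S\subseteq\mathcal H_j$ of dimension at most $cn+1$ that is independent of the rotation. By Schur's lemma,

$$
\mathbb E\|P_{\mathcal S}Y^\circ\|_F^2\le\frac{cn+1}{\dim\mathcal H_j}\,\|Y^\circ\|_F^2=o(1).
$$

Therefore $\mathbb E\|f_o-(f_*)_o\|^2\ge\|(Y_j)_o\|_F^2-o(1)$. Summing over the outputs proves Proposition 3.3. ∎
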